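\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Well a Data Release Can Be Repaired When Behavior Varies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data release that merges decision-time histories can leave a policy value
unidentified. Lee, Zou, and Kosorok repair such a release by splitting each
record into $m$ categories. Their algorithm comes within a factor of two of the
smallest worst-case ambiguity, provided that the behavior policy is constant
within the record. We determine how far this guarantee extends when behavior
probabilities may differ by a factor $\Lambda>1$.

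With four or more actions, the best polynomial-time factor is exactly
$1+\Lambda$ unless $\mathrm P=\mathrm{NP}$, even for a single policy value.
With two actions and a single value or comparison, a new algorithm attains the
optimal factor two under every positive behavior policy.

Three actions form a separate regime. For a single value or comparison, factor
two is impossible once $\Lambda>2$, but factor ten is attainable for every
fixed $\Lambda$. With no bound on $\Lambda$, no constant factor is attainable
using $m$ categories, yet one additional category gives factor $25$. With four
actions, no fixed number of additional categories improves on $1+\Lambda$.
\end{abstract}

\section{Introduction}

In the personalized version of HeartSteps, the probability of sending an
activity suggestion is computed from the participant's recent history
\cite{liao}. A coarse release of such a log would merge decision points that
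were randomized with different probabilities. A data holder who can attach a
short label to each record must then decide which of these decision points to
distinguish. How close to the best labeling can an efficient procedure come?

Lee, Zou, and Kosorok \cite{lzk} supply the objective. They prove that the
largest sharp identification width induced by a release is a behavior-weighted
radius of its evaluation weights, so optimal labeling is an $m$-center problem.
This characterization permits any behavior policy. Their factor-two repair
algorithm, and the matching lower bound, concern behavior that is constant
within a record.

Varying behavior changes the problem in two opposing ways. Each history now
measures distance in its own norm, which makes clustering harder. But an
evaluation weight has a fixed mean under the behavior policy, so the norm of a
history is tied to its location. The number of actions $K$ decides which effect
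prevails. Let $\Lambda>1$ bound the ratio between the probabilities of the same
action at two merged histories. Assuming $\mathrm P\ne\mathrm{NP}$ for the lower
bounds, we prove the following.
\begin{itemize}[leftmargin=1.25em,itemsep=2pt,topsep=3pt]
\item \textbf{An exact threshold for four or more actions.}
Factor $1+\Lambda$ is attainable and no smaller factor is. The lower bound needs
only one policy value, and it survives any fixed number of additional
categories.

\item \textbf{Optimal repair for two actions.}
For one value or comparison, factor two is attainable with no bound on
$\Lambda$, and it is optimal. Factor four is attainable for any collection of
values and comparisons.

\item \textbf{An intermediate regime for three actions.}
Factor two fails, but for fixed $\Lambda$ the loss is bounded by an absolute
constant. For unrestricted $\Lambda$, a constant factor requires one additional
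category.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
& Fixed $\Lambda>1$ & \multicolumn{2}{c}{No bound on $\Lambda$}\\
& $m$ categories & $m$ categories & $m+1$ categories\\
\midrule
$K=2$ & $2$ & $2$ & at most $2$\\
$K=3$ & between $\max\{2,\frac{3\Lambda}{1+\Lambda}\}$ and $\min\{1+\Lambda,10\}$
 & no constant & at most $25$\\
$K\ge4$ & $1+\Lambda$ & no constant & no constant\\
\bottomrule
\end{tabular}
\caption{\footnotesize\textbf{Best polynomial-time factor for one value or
comparison}, assuming $\mathrm P\ne\mathrm{NP}$. The benchmark in every column
is the optimum with $m$ categories.}
\end{table}

The factor two in \cite{lzk} comes from metric center clustering
\cite{gonzalez,fg}. Clustering of incomplete data, in which each point ignores
some coordinates altogether, admits no approximation factor \cite{ls}.
Clustering under several metrics becomes inapproximable on passing from two
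metrics to three \cite{ccs}. Those results do not give the threshold for a
bounded ratio, and they do not involve the relation between norms and locations
that arises in policy evaluation. Appendix~\ref{app:position} gives further
comparisons and credits the techniques we use.

\section{Refinement under varying behavior}
\label{sec:setup}

We use the model of \cite{lzk}. Fix $n$ histories that share one released
record. At history $h$, the behavior policy is a strictly positive probability
vector $\mu_h\in\R^K$. Given target policies $\pi_1,\pi_2,\ldots$, a finite
\emph{evaluation contract} $\cE$ lists directions $b$, each requesting the
combination $\sum_jb_jV(\pi_j)$ of policy values. The \emph{evaluation weights}
are
\[
 w_b(h,a)=\frac{\sum_jb_j\pi_j(a\mid h)}{\mu_h(a)},\qquad
 w(h)=\bigl(w_b(h,a)\bigr)_{b\in\cE,\,a\in[K]}.
\]

\subsection{Worst-case ambiguity and the propensity ratio}

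For arrays $x,c\in\R^{\cE\times[K]}$, define
\[
 \|x\|_h=\max_{b\in\cE}\sum_a\mu_h(a)|x_{b,a}|,\qquad
 d(h,c)=\|w(h)-c\|_h.
\]
The cost of a partition $\Pi$ of the histories, and the optimum with $m$
categories, are
\[
 J(\Pi)=\max_{B\in\Pi}\min_c\max_{h\in B}d(h,c),\qquad
 \chi_m=\min_{|\Pi|\le m}J(\Pi).
\]
Suppose outcomes lie in $[0,1]$, actions are unconfounded given the history,
and the evaluator sees only the category, action, and outcome. By
\cite[Theorem~2.2]{lzk}, $J(\Pi)$ is then the largest sharp identification
width of a requested evaluation within a category, over all attainable
action--outcome laws.

The input consists of $m$ and the rational probabilities and directions above.
An algorithm has \emph{factor} $\rho$ if it always returns a partition with
$J(\Pi)\le\rho\chi_m$. It uses at most $m$ categories unless stated otherwise.
The \emph{propensity ratio} of an instance is
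$\max_{a,h,h'}\mu_h(a)/\mu_{h'}(a)$. The guarantee in
\cite[Proposition~3.2]{lzk} covers ratio one. That algorithm selects
representatives by comparing target-policy coefficients. For a constant target
policy these coefficients agree at all histories, however much the evaluation
weights differ.

\subsection{The balance identity}

Define the centered weights $u_b(h,a)=w_b(h,a)-\sum_jb_j$. Centering translates
all histories equally and leaves every cost unchanged. Because target policies
sum to one,
\begin{equation}
 \mu_h^\top u_b(h)=0\qquad\text{for all }h\text{ and }b.
 \label{eq:balance}
\end{equation}
Histories whose centered weights are close to a common large vector therefore
have behavior vectors close to a set of dimension $K-2$. That set is a point
for two actions and a segment for three. With four actions it can be a
triangle, whose corners give three substantially different norms. The next
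three sections treat these cases, beginning with the last.

\section{The exact threshold for four or more actions}
\label{sec:four}

The upper bound is a direct adaptation of farthest-first traversal
\cite{gonzalez}. Start from any history $h_1$, let $h_j$ maximize
$\min_{i<j}d(h,w(h_i))$ over $h$, and use $w(h_1),\ldots,w(h_m)$ as centers.

\begin{proposition}[Farthest-first repair]
\label{prop:ff}
For every $K$ and every contract, this procedure has factor $1+\Lambda$ on
instances with propensity ratio at most $\Lambda$.
\end{proposition}

The analysis pays the full ratio $\Lambda$ for a single change of norm and makes
no use of \eqref{eq:balance}. Our main result shows that it cannot be improved.

\begin{theorem}[Optimality of the factor $1+\Lambda$]
\label{thm:four}
Fix $K\ge4$, $\Lambda>1$, $\rho<1+\Lambda$, and an integer $r\ge0$. For instances
with $K$ actions, one policy value, and propensity ratio at most $\Lambda$, it
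is NP-hard, given $t>0$, to distinguish
\[
 \chi_m\le t\qquad\text{from}\qquad\chi_{m+r}>\rho t.
\]
\end{theorem}

The reduction draws a graph in three dimensions, using short steps that are
nearly parallel to the axes. Each step is a history whose norm is light along
its own axis and heavy along the other two. A center at a common endpoint is
close to all the steps that meet there.

Unlike in the classical reduction \cite{fg}, nonadjacent steps need not be far
apart: when $\Lambda$ is large, many of them can share a center at cost below
$1+\Lambda$. We route the edges so that two steps of one edge can do so only if
their positions have opposite parity. A counting argument then shows that these
additional cells cannot save a category.

\section{Optimal repair for two actions}
\label{sec:two}

Let $K=2$ and $\cE=\{b\}$. Write $\mu_h=(p_h,q_h)$. By \eqref{eq:balance},
$u_b(h)=(\delta_h/p_h,-\delta_h/q_h)$ for a scalar $\delta_h$. For a policy
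value, $\delta_h=\pi(1\mid h)-p_h$. Representing a center for the centered
weights as $(x,-y)$ gives the distortion
\begin{equation}
 d(h;x,y)=|\delta_h-p_hx|+|\delta_h-q_hy|
 =\max\{|2\delta_h-p_hx-q_hy|,\ |p_hx-q_hy|\}.
 \label{eq:binary}
\end{equation}

The following procedure shrinks the centered weights toward zero before using
them as centers. It visits histories in decreasing order of the variance of
their shrunken weights under the behavior policy.

\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1.} Two-action repair at a trial radius $t>0$
\smallskip\hrule\smallskip\small
\textbf{Shrinkage.} For every history, set
$\widehat\delta_h=\operatorname{sgn}(\delta_h)(|\delta_h|-t)_+$.

\smallskip
\textbf{Categories.} While unassigned histories remain, select one that
maximizes $\widehat\delta_h^{\,2}/(p_hq_h)$. Form a category from all unassigned
$h'$ with $d(h';\widehat\delta_h/p_h,\widehat\delta_h/q_h)\le2t$.

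\smallskip
\textbf{Output.} Return the partition if it has at most $m$ categories.
Otherwise report $\chi_m>t$.
\smallskip\hrule
\end{minipage}
\medskip

\begin{theorem}[Two-action repair]
\label{thm:two}
Let $K=2$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For one direction, Algorithm~1 with binary search over $t$ runs in
polynomial time and has factor two, whatever the propensity ratio.
\item For every fixed $\Lambda>1$, every factor below two is NP-hard to attain,
even for one policy value and ratio at most $\Lambda$. This also holds for every
fixed $K>2$.
\item For arbitrary contracts, factor four is attainable in polynomial time,
whatever the propensity ratio.
\end{enumerate}
\end{theorem}

Thus, for a binary action and a single evaluation, the constant-behavior
assumption can be removed at no cost in the approximation factor.

\section{The intermediate regime for three actions}
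\label{sec:three}

\subsection{Repair by matching}

Among three probability vectors on a segment, the middle one is at least half
of one of the others in every coordinate. This allows us to select
representative histories so that no center is close to three of them. Grouping
the representatives optimally is then a matching problem. The argument applies
to histories whose centered weights are large relative to the trial radius. The
remaining histories can be collected in one further category, or handled by
enumeration when $\Lambda$ is fixed.

\begin{theorem}[Three-action repair]
\label{thm:three-upper}
Let $K=3$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For arbitrary contracts and propensity ratios, a partition with at most
$m+1$ categories and cost at most $25\chi_m$ can be found in polynomial time.
\item For every fixed $\Lambda$ and fixed contract size, factor ten is
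attainable in polynomial time with $m$ categories.
\end{enumerate}
\end{theorem}

\subsection{Limits of three-action repair}

\begin{theorem}[Three-action lower bounds]
\label{thm:three-lower}
Let $K=3$ and let the contract consist of one policy value.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item With no bound on the propensity ratio, every constant factor is NP-hard to
attain.
\item For fixed $\Lambda>2$, every factor below $3\Lambda/(1+\Lambda)$ is NP-hard
to attain on instances with ratio at most $\Lambda$.
\end{enumerate}
\end{theorem}

Part (i) shows that neither the additional category in
Theorem~\ref{thm:three-upper}(i) nor the restriction to fixed $\Lambda$ in
Theorem~\ref{thm:three-upper}(ii) can be dropped. Part (ii) shows that the
factor-two guarantee of Theorem~\ref{thm:two} does not extend to three actions.

\section{Discussion}

Constant behavior plays no role in the definition of optimal repair, but it can
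decide whether a near-optimal repair can be computed. For a single evaluation,
the assumption is unnecessary with two actions. With four actions, any allowed
variation raises the best factor above two, and the loss grows exactly as
$1+\Lambda$. This gives a reason to include a rough summary of the propensities
in the base release: reducing their ratio within each record improves the best
available guarantee by the same amount.

Two constants remain undetermined. For three actions and one direction, the
supremum of the threshold over fixed $\Lambda$ lies between three and ten. For
two actions and arbitrary contracts, the threshold lies between two and four.

\begin{thebibliography}{99}\small
\bibitem{liao} P.~Liao, K.~Greenewald, P.~Klasnja, and S.~Murphy. Personalized
HeartSteps: A reinforcement learning algorithm for optimizing physical activity.
\emph{Proc. ACM Interact. Mob. Wearable Ubiquitous Technol.}, 4(1), 2020.
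\bibitem{lzk} K.~Lee, Y.~Zou, and M.~R. Kosorok. What a data release must
preserve for off-policy evaluation. arXiv:2610.15283, 2026.
\bibitem{gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum
intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.
\bibitem{fg} T.~Feder and D.~H. Greene. Optimal algorithms for approximate
clustering. In \emph{STOC}, 1988.
\bibitem{ls} E.~Lee and L.~J. Schulman. Clustering affine subspaces: Hardness
and algorithms. In \emph{SODA}, 2013.
\bibitem{ccs} D.~Chakrabarty, J.~Conroy, and A.~Sarkar. Clustering in varying
metrics. arXiv:2510.07860, 2025.
\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified
NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1, 1976.
\bibitem{ball} K.~Ball. The plank problem for symmetric bodies. \emph{Invent.
Math.}, 104, 1991.
\bibitem{arkin} E.~M. Arkin, A.~Banik, P.~Carmi, G.~Citovsky, M.~J. Katz,
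J.~S.~B. Mitchell, and M.~Simakov. Selecting and covering colored points.
\emph{Discrete Appl. Math.}, 250, 2018.
\bibitem{dahlhaus} E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D.
Seymour, and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM J.
Comput.}, 23, 1994.
\bibitem{valiant} L.~G. Valiant. Universality considerations in VLSI circuits.
\emph{IEEE Trans. Comput.}, 30, 1981.
\bibitem{shah} K.~Shahnazari. The information cost of finite-alphabet policy
evaluation. arXiv:2612.27533, 2026.
\bibitem{fekete} S.~P. Fekete, K.~Huang, J.~S.~B. Mitchell, O.~Parekh, and
C.~A. Phillips. Geometric hitting set for segments of few orientations.
\emph{Theory Comput. Syst.}, 62, 2018.
\bibitem{hs} D.~S. Hochbaum and D.~B. Shmoys. A unified approach to
approximation algorithms for bottleneck problems. \emph{J. ACM}, 33, 1986.
\bibitem{plesnik} J.~Plesn\'ik. A heuristic for the $p$-center problem in
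graphs. \emph{Discrete Appl. Math.}, 17, 1987.
\end{thebibliography}

\appendix

\section{Balancing, realization, and radius search}

This appendix collects three tools used in the remaining proofs. Inequalities
between vectors are coordinatewise, and $\circ$ is the coordinatewise product.

\begin{lemma}[Balancing]
\label{lem:balance}
Let $\nu$ be a positive probability vector, and let $\xi\in\R^K$ have positive
and negative parts $\xi^+,\xi^-$. Suppose $P=\nu^\top\xi^+$ and
$N=\nu^\top\xi^-$ are positive and $P/N\in[1/\theta,\theta]$. Then some
probability vector $\nu'$ satisfies $\nu'^\top\xi=0$ and
$\nu/\theta\le\nu'\le\theta\nu$.
\end{lemma}

\paragraph{Proof.}
By symmetry, suppose $P\ge N$. Multiply by $P/N$ the entries of $\nu$ at which
$\xi$ is negative. The result is orthogonal to $\xi$ and lies between $\nu$ and
$\theta\nu$. Divide by its total mass, which is in $[1,\theta]$. \qed

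\medskip
Any finite family of positive probability vectors $\mu_h$ and vectors $\xi_h$
with $\mu_h^\top\xi_h=0$ arises, up to scale, from one policy value. Indeed,
\begin{equation}
 \pi(a\mid h)=\mu_h(a)\{1+\varepsilon\xi_h(a)\},\qquad
 \varepsilon=\bigl(1+\max_h\|\xi_h\|_\infty\bigr)^{-1},
 \label{eq:policy}
\end{equation}
is a policy with centered weights $\varepsilon\xi_h$. The next lemma allows us
to prescribe the locations freely.

\begin{lemma}[Realization by one policy value]
\label{lem:realize}
Fix a rational $\theta>1$ and a finite set of positive rational probability
vectors, all orthogonal to one nonzero rational vector $v$. Suppose that
$\nu\le\lambda\nu'$ for any two of them. Given points $p_h\in\mathbb Q^K$, each
assigned a vector $\nu_h$ from this set, let $J_0$ be the partition cost under
the distortions $\sum_a\nu_h(a)|p_h(a)-c_a|$. In polynomial time one can
construct $\varepsilon>0$ and an instance with one policy value and propensity
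ratio at most $\theta^2\lambda$ such that
\[
 \varepsilon J_0(\Pi)/\theta\le J(\Pi)\le\varepsilon\theta J_0(\Pi)
 \qquad\text{for every }\Pi.
\]
\end{lemma}

\paragraph{Proof.}
Put $\xi_h=Mv+p_h$. Both $\nu_h^\top\xi_h^+$ and $\nu_h^\top\xi_h^-$ are within
$\|p_h\|_\infty$ of $M\nu_h^\top v^+=M\nu_h^\top v^->0$. For a sufficiently
large integer $M$ of polynomial bit length, Lemma~\ref{lem:balance} applies to
every $h$. Take its output as $\mu_h$ and use \eqref{eq:policy}. All points have
been translated by the same vector and scaled by $\varepsilon$, and every norm
has changed by a factor in $[1/\theta,\theta]$. \qed

\begin{lemma}[Radius search]
\label{lem:search}
Let $\rho$ be a positive integer. Suppose that, for each rational $t>0$, a
polynomial-time procedure either returns a partition of cost at most $\rho t$ or
correctly reports $\chi_m>t$. Then polynomially many calls produce a partition
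of cost at most $\rho\chi_m$.
\end{lemma}

\paragraph{Proof.}
Each cell radius is the value of a linear program in the input data. All
partition costs are therefore rationals with denominators at most a computable
$D$ of polynomial bit length. Start with $t_-=0$ and $t_+=1+\max_hd(h,0)$.
Bisect, maintaining $t_-\le\chi_m$ and a successful call at $t_+$, until
$\rho(t_+-t_-)<D^{-2}$. The partition returned at $t_+$ satisfies
$J(\Pi)-\rho\chi_m<D^{-2}$. The left side has denominator at most $D^2$, so it
is nonpositive. \qed

\medskip
When applying this lemma, we work with centered weights divided by $t$. Thus
$t=1$, \eqref{eq:balance} still holds, and $d(h,c)=\|u(h)-c\|_h$. A center $c$
\emph{serves} $h$ if $d(h,c)\le1$. Whether a given set of histories can be
served by one center is a linear feasibility problem.

\section{The exact threshold for four or more actions}

\paragraph{Proof of Proposition~\ref{prop:ff}.}
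Assume $n>m$, run the traversal for one more step, and let
$t=\min_{i\le m}d(h_{m+1},w(h_i))$. The returned partition has cost at most $t$.
The successive maxima are nonincreasing, so $d(h_j,w(h_i))\ge t$ for
$i<j\le m+1$. Some such pair lies in one cell of an optimal partition. If $c$ is
the center of that cell, then
\[
 t\le\|w(h_j)-c\|_{h_j}+\|c-w(h_i)\|_{h_j}\le\chi_m+\Lambda\chi_m.
\]
This proves the claim. \qed

\medskip
The rest of this appendix proves Theorem~\ref{thm:four}. Fix rationals
$\lambda\in(1,\Lambda)$ and $\eta\in(0,1/\lambda)$. We first construct a
clustering instance in $\R^3$ using the norms
\[
 N_i(x)=|x_i|+\lambda\sum_{a\ne i}|x_a|,\qquad i=1,2,3.
\]
Axis indices are taken modulo three.

\subsection{Construction}

Vertex cover is NP-hard on simple graphs of maximum degree three \cite{gjs}.
Subdividing each edge twice increases the minimum cover size by the number of
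edges, so we may assume that the input graph $\Gamma=(V,E)$ is also
triangle-free. Write $\tau(\Gamma)$ for its minimum cover size.

\paragraph{Ports and words.}
The vertex--edge incidence graph of $\Gamma$ is bipartite with maximum degree at
most three. By K\H{o}nig's theorem it has a proper edge coloring with three
colors, computable in polynomial time. Call the colors \emph{ports}. Edges at
the same vertex have different ports there, and the two ends of an edge have
different ports. Orient each edge so that its tail has port $i$ and its head has
port $i+1$, for some $i$.

For this edge, put $(x,y,z)=(e_i,e_{i+1},e_{i+2})$, and write $\bar x=-x$, and
similarly for $y,z$. The edge will be drawn as a \emph{wire} of $12L+1$ steps
following the word
\begin{equation}
 (x\bar y)^L\ \big|\ (\bar zx)^L\ \big|\ (\bar zy)^L\ \big|\
 (\bar xy)^L\ \big|\ (\bar xz)^L\ \big|\ (\bar yz)^L\bar y.
 \label{eq:word}
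\end{equation}
The bars divide the wire into six \emph{blocks}. The \emph{axis} of a step is
the axis of its letter, and its \emph{nominal displacement} is twice its letter.
The \emph{direction} of a block is the sum of its two alternating letters. The
word has three properties, each of which can be read from \eqref{eq:word}.
\begin{enumerate}[label=(W\arabic*),itemsep=1pt,topsep=3pt]
\item The six block directions sum to zero.
\item Traversed outward from an end with port $\ell$, the first block reads
$e_\ell,-e_{\ell+1},e_\ell,-e_{\ell+1},\ldots$.
\item Along a path in one block, or in two blocks with a common endpoint,
consecutive steps have different axes and no two letters are opposite.
\end{enumerate}
Here traversing a step backward negates its letter. Property (W3) includes paths
through a vertex of $\Gamma$. Such a path can be oriented to enter by a port
$\ell$ and leave by port $\ell+1$. By (W2) it uses only
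$-e_\ell,e_{\ell+1},-e_{\ell+2}$, and its letters at the vertex are $-e_\ell$
and $e_{\ell+1}$.

\paragraph{Placement.}
Call the endpoints of blocks \emph{nodes}; there are $n_0=|V|+5|E|$ of them. Set
$P(v)=0$ for $v\in V$. For an internal node of a wire, let $P(v)$ be the sum of
the directions of the preceding blocks. By (W1), every block from $v$ to $v'$
has direction $P(v')-P(v)$. Put
\[
 M=n_0^3,\qquad R=\lceil4M/\eta\rceil,\qquad
 S=9R^2\lceil3+\lambda\rceil,\qquad L=SR.
\]
Choose $q(v)\in[M]^3$, one node at a time, so that any four or fewer of the
points $Q(v)=RP(v)+q(v)$ are affinely independent. This is possible because each
choice must avoid fewer than $M$ proper affine subspaces, each containing at
most $M^2$ of the $M^3$ candidates. Place node $v$ at $2SQ(v)$.

The displacement between the two nodes of a block differs from the sum of its
nominal steps by at most $6SM+2\le8SM$ in $\ell_1$. Distribute this difference
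equally among its $2L$ or $2L+1$ steps. Each step then differs from its nominal
displacement by at most $8SM/(2SR)\le\eta$ in $\ell_1$.

Finally, create a point $p_f$ at the midpoint of each step $f$, and give it the
norm $N_i$, where $i$ is the axis of $f$. The construction has polynomial size.

\subsection{Separation}

Put
\[
 t_0=1+\lambda\eta/2,\qquad t_1=(1-\lambda\eta/2)(1+\lambda).
\]
Call two steps \emph{separated} if every cell containing both has radius at
least $t_1$. For steps $f,f'$ with axes $i,i'$, define the norm
\[
 \Phi(x)=\sum_{a\in\{i,i'\}}|x_a|+\lambda\sum_{a\notin\{i,i'\}}|x_a|.
\]
For every center $c$, we have
$N_i(p_f-c)+N_{i'}(p_{f'}-c)\ge\Phi(p_f-p_{f'})$. Hence
$\Phi(p_f-p_{f'})\ge2t_1$ implies separation.

\begin{lemma}[Disjoint blocks]
\label{lem:far}
Steps in blocks with no common node are separated.
\end{lemma}

\paragraph{Proof.}
Consider a block with $s$ steps and alternating letters $a,b$. The position
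after $j$ steps differs from the point at fraction $j/s$ of the segment joining
its nodes by
\[
 (a-b)\bigl(\mathbf 1\{j\text{ odd}\}-(j/s)\mathbf 1\{s\text{ odd}\}\bigr).
\]
By convexity, the entire block is within $\ell_1$ distance two of that segment.

Before scaling by $2S$, the two segments in question have affinely independent
integer endpoints. Their displacement vectors $g,g'$ have length at most
$2R+3M\le3R$. The Euclidean distance between their lines is the absolute value
of a nonzero integer determinant divided by $\|g\times g'\|_2$, so it is at
least $1/(9R^2)$. Consequently
\[
 \Phi(p_f-p_{f'})\ge\|p_f-p_{f'}\|_1\ge\frac{2S}{9R^2}-4\ge2+2\lambda,
\]
which gives separation. \qed

\begin{lemma}[Neighboring blocks]
\label{lem:near}
Let $f\ne f'$ lie in one block, or in two blocks with a common node, with $k-1$
steps between them. They are separated if some intermediate step has an axis
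different from both of theirs. In particular, they are separated if $k$ is even.
\end{lemma}

\paragraph{Proof.}
The nominal displacement $\Delta$ from $p_f$ to $p_{f'}$ is the sum of the two
end letters and twice each intermediate letter. By (W3), this sum has no
cancellation. Thus $\Phi(\Delta)\ge\|\Delta\|_1=2k$. An intermediate step on a
different axis also gives $\Phi(\Delta)\ge2+2\lambda$. The actual displacement
differs from $\Delta$ by at most $k\eta$ in $\ell_1$, and therefore
\[
 \Phi(p_{f'}-p_f)\ge\Phi(\Delta)-\lambda k\eta
 \ge(1-\lambda\eta/2)\Phi(\Delta)\ge2t_1.
\]
If there is no such intermediate step, the path uses only the axes of $f$ and
$f'$. By (W3), these axes are distinct and alternate, so $k$ is odd. \qed

\medskip
Number the steps of each wire from $1$ to $12L+1$. Their parities do not depend
on the end from which we count.

\begin{lemma}[Parity]
\label{lem:parity}
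The following pairs are separated: (a) two steps of equal parity on one wire;
(b) an even step and any step of another wire; (c) two steps on wires with no
common vertex.
\end{lemma}

\paragraph{Proof.}
Parts (a) and (c) follow from Lemmas~\ref{lem:far} and~\ref{lem:near}. In (b),
we may assume that the two blocks meet at a vertex of $\Gamma$. Let the steps
have positions $j,j'$ counted from that vertex, with $j$ even. If $j'$ is odd,
then $k=j+j'-1$ is even. If $j'$ is even, write the two ports as $\ell,\ell+1$.
By (W2), the steps have axes $\ell+1$ and $\ell+2$. The first step at port
$\ell$ lies between them and has axis $\ell$. Lemma~\ref{lem:near} applies in
both cases. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

\paragraph{From a cover to a partition.}
Suppose $\tau(\Gamma)\le k$. Place a center at each vertex of a minimum cover.
Every wire then has an end step incident to a center. Group its other $12L$
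steps into consecutive pairs, and place a center at the common endpoint of each
pair. In its own norm, the midpoint of a step is within $t_0$ of either
endpoint. Hence $k+6L|E|$ categories suffice for cost at most $t_0$.

\paragraph{From a partition to a cover.}
Suppose a partition with at most $k'+6L|E|$ cells has cost below $t_1$. By
Lemma~\ref{lem:parity}(a,b), the $6L|E|$ even steps occupy distinct cells. Each
of these cells contains at most one other step, which is an odd step of the same
wire. A wire has $6L$ even steps and $6L+1$ odd steps. Every wire therefore
meets one of the at most $k'$ remaining cells.

By Lemma~\ref{lem:parity}(c), the edges whose wires meet a given remaining cell
intersect pairwise. Since $\Gamma$ is triangle-free, they have a common vertex.
Choosing one such vertex per cell shows that $\tau(\Gamma)\le k'$.

\paragraph{Additional categories.}
Replace $\Gamma$ by $r+1$ disjoint copies and $k$ by $(r+1)k$. It is then
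NP-hard to distinguish $\tau(\Gamma)\le k$ from $\tau(\Gamma)>k+r$. With
$m=k+6L|E|$, the first case gives cost at most $t_0$ with $m$ categories. The
second gives cost at least $t_1$ with $m+r$ categories.

\paragraph{Realization.}
For $i=1,2,3$, define a probability vector $\nu_i\in\R^K$ as follows. Its first
three entries are the coefficients of $N_i$ divided by $2(1+2\lambda)$, and its
other entries equal $1/\{2(K-3)\}$. These vectors have coordinate ratios at most
$\lambda$, and all are orthogonal to $(1,1,1,-1,\ldots,-1)$. Pad the points
$p_f$ with zeros. Centers may be taken to vanish in the added coordinates, so
this rescales all costs equally. Lemma~\ref{lem:realize} gives an instance with
one policy value, propensity ratio at most $\theta^2\lambda$, and gap at least
$t_1/(\theta^2t_0)$. Choose $\lambda<\Lambda$ with $1+\lambda>\rho$, and then
take $\eta$ and $\theta-1$ small enough. The ratio is at most $\Lambda$ and the
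gap exceeds $\rho$. \qed

\section{Optimal repair for two actions}

We first record what it means for two histories to share a center. Take $t=1$,
fix a direction, and suppose $(x,y)$ serves both $h$ and $h'$. Write their
parameters as $(p,q,\delta)$ and $(p',q',\delta')$, and put
\[
 X=px,\qquad Y=qy,\qquad r_1=p'/p,\qquad r_2=q'/q.
\]
The distortion \eqref{eq:binary} and all centers used below respect the
symmetries of reversing signs and exchanging the actions. We may therefore
assume $\delta\ge0$ and $r_1\ge1\ge r_2$. By \eqref{eq:binary},
\begin{equation}
\begin{gathered}
 X,Y\ge\delta-1,\qquad |X-Y|\le1,\qquad|2\delta-X-Y|\le1,\\
 |r_1X-r_2Y|\le1,\qquad|2\delta'-r_1X-r_2Y|\le1.
\end{gathered}
\label{eq:shared}
\end{equation}
It follows that
\begin{equation}
 (r_1-r_2)(\delta-1)\le(r_1-r_2)X=(r_1X-r_2Y)+r_2(Y-X)\le1+r_2.
 \label{eq:spread}
\end{equation}

\begin{lemma}[Shrunken centers]
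\label{lem:shrink}
For a contract with one direction, suppose one center serves $h$ and $h'$, and
$\widehat\delta_{h'}^{\,2}/(p'q')\le\widehat\delta_h^{\,2}/(pq)$. Then
$d(h';\widehat\delta_h/p,\widehat\delta_h/q)\le2$.
\end{lemma}

\paragraph{Proof.}
If $\delta\le1$, both shrunken values vanish and the distortion is
$2|\delta'|\le2$. Otherwise put $D=\delta-1$. The distortion is
\[
 \max\{|2\delta'-(r_1+r_2)D|,\ (r_1-r_2)D\}.
\]
The second term is at most two by \eqref{eq:spread}. For the first,
\eqref{eq:shared} gives $(r_1+r_2)D-2\delta'\le r_1X+r_2Y-2\delta'\le1$. The
ordering assumption gives the opposite bound:
\[
 2\delta'-2\le2|\widehat\delta_{h'}|\le2\sqrt{r_1r_2}\,D\le(r_1+r_2)D.
\]
Thus the first term is also at most two. \qed

\paragraph{Proof of Theorem~\ref{thm:two}(i).}
By Lemma~\ref{lem:shrink}, the category of a selected history contains every
unassigned history that can share a serving center with it, including itself.
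Hence no center serves two selected histories. If more than $m$ are selected,
then $\chi_m>1$. Otherwise the partition has cost at most two. Apply
Lemma~\ref{lem:search}. \qed

\paragraph{Proof of Theorem~\ref{thm:two}(ii).}
The $m$-center problem with unrestricted centers in the $\ell_1$ plane, which is
isometric to the $\ell_\infty$ plane, is NP-hard to approximate within any
factor below two \cite{fg}. Pad its points with zeros if $K>2$. Apply
Lemma~\ref{lem:realize} with the uniform probability vector, $v=e_1-e_2$, and
$\theta$ close to one. \qed

\paragraph{Proof of Theorem~\ref{thm:two}(iii).}
Select histories in decreasing order of $p_hq_h$. In each direction, give a
selected history the center
\[
 (\widehat x,\widehat y)=
 \begin{cases}
 (\delta/p,\delta/q),&\delta\ge3/2,\\
 (3/2,3/2),&0\le\delta<3/2,
 \end{cases}
\]
with signs reversed for negative $\delta$. As in part (i), it suffices to show
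that $d(h';\widehat x,\widehat y)\le4$ whenever $h'$ shares a serving center
with $h$ and $p'q'\le pq$. The last condition says that $r_1r_2\le1$.

If $\delta\ge3/2$, then \eqref{eq:spread} gives $r_1\le2+3r_2\le2+3/r_1$, so
$r_1\le3$. The triangle inequality through the shared center bounds the
distortion by $1+r_1\le4$.

If $0\le\delta<3/2$, then $-1\le X+Y\le4$. For $U=r_1X+r_2Y$,
\[
 U^2=(r_1X-r_2Y)^2+4r_1r_2XY\le1+4(XY)_+\le1+(X+Y)^2.
\]
Thus $U\le\sqrt{17}$. If $U<-1$, the display forces $XY>0$, so $X,Y<0$ and
$U\ge-\sqrt2$. In all cases $U\in[-3/2,9/2]$, and \eqref{eq:shared} gives
$2\delta'\in[-5/2,11/2]$. The distortion is
$\max\{|2\delta'-3/2|,\tfrac32|p'-q'|\}\le4$. \qed

\section{The intermediate regime for three actions}

\subsection{Representatives and matching}

Take $t=1$. For a parameter $T_0>1$, put
\[
 T=3T_0+1,\qquad\theta=\frac{T_0+1}{T_0-1},\qquad\kappa=4\theta^4.
\]
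Call $h$ \emph{large} if $\|u(h)\|_h>T$, and \emph{small} otherwise. We use a
special case of Ball's plank theorem \cite{ball}: for any three linear
functionals $\varphi_i$ on a finite-dimensional real normed space, some point
$\zeta$ in the closed unit ball has $|\varphi_i(\zeta)|\ge\|\varphi_i\|/3$ for
all $i$.

\begin{lemma}[Three large histories]
\label{lem:triple}
If one center serves three large histories, then two of them, $h\ne h'$, satisfy
$\mu_h\le2\theta^2\mu_{h'}$.
\end{lemma}

\paragraph{Proof.}
Let $c=(c_b)$ be the center and $\mu_1,\mu_2,\mu_3$ the behavior vectors. By
\eqref{eq:balance}, $|\mu_i^\top c_b|\le1$ for all $i,b$. By largeness, each $i$
has a direction $b_i$ with $\|\mu_i\circ c_{b_i}\|_1>T-1=3T_0$. On
$(\R^\cE,\|\cdot\|_1)$, the functional
\[
 \varphi_i(\zeta)=\operatorname{sgn}(c_{b_i})^\top
 \Bigl(\mu_i\circ\sum_b\zeta_bc_b\Bigr)
\]
therefore has norm greater than $3T_0$. Ball's theorem gives
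$v=\sum_b\zeta_bc_b$ such that
\[
 \|\mu_i\circ v\|_1>T_0,\qquad|\mu_i^\top v|\le1,\qquad i=1,2,3.
\]
By Lemma~\ref{lem:balance}, there are probability vectors $\nu_i\perp v$ with
$\mu_i/\theta\le\nu_i\le\theta\mu_i$. Since $v\in\R^3$ has entries of both
signs, the probability vectors orthogonal to it form a segment. One of the three
vectors, say $\nu_j$, is thus a convex combination of the other two. Hence
$\nu_i\le2\nu_j$ for some $i\ne j$, and $\mu_i\le2\theta^2\mu_j$. \qed

\medskip
Scan the large histories in decreasing order of $\prod_a\mu_h(a)$. Make $h$ a
\emph{representative} unless some earlier representative $g$ shares a serving
center with $h$ and satisfies $\mu_h\le\kappa\mu_g$.

\begin{lemma}[Representatives]
\label{lem:reps}
No center serves three representatives. If a set of centers serves every
representative, then every large history has distortion at most $1+2\kappa$
from one of them.
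\end{lemma}

\paragraph{Proof.}
Suppose one center serves three representatives, and take $h,h'$ from
Lemma~\ref{lem:triple}. If $h'$ came first, then $h$ would not have been
selected, because $2\theta^2\le\kappa$. If $h$ came first, the product ordering
gives
\[
 \frac{\mu_{h'}(a)}{\mu_h(a)}\le\prod_{a'\ne a}\frac{\mu_h(a')}{\mu_{h'}(a')}
 \le\kappa\qquad\text{for every }a,
\]
so $h'$ would not have been selected. This proves the first claim.

For the second, suppose $h$ was rejected because of $g$. Let $c'$ serve both,
and let $c$ be a center of the given set that serves $g$. Then
$d(h,c)\le1+\kappa\|c'-c\|_g\le1+2\kappa$. \qed

\medskip
Join two representatives when one center can serve both. By
Lemma~\ref{lem:reps}, the fewest centers serving a set of representatives equals
its size minus the size of a maximum matching within it. Such centers can be
found in polynomial time.

\paragraph{Proof of Theorem~\ref{thm:three-upper}(i).}
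Take $T_0=8$, so that $T=25$ and $1+2\kappa=1+8(9/7)^4<25$. If the
representatives require more than $m$ centers, report $\chi_m>1$. Otherwise use
the centers obtained by matching, and add the zero center for the small
histories. The cost is at most $25$. Apply Lemma~\ref{lem:search}. \qed

\paragraph{Proof of Theorem~\ref{thm:three-upper}(ii).}
Take $T_0=100$, so that $1+2\kappa=1+8(101/99)^4<10$. Write
$\beta_b(h)=\mu_h\circ u_b(h)$. Divide the small histories into classes such
that any two members $g,h$ of a class satisfy
\[
 |\mu_h(a)-\mu_g(a)|\le\frac{\mu_g(a)}{T+1}\quad\text{for all }a,\qquad
 \|\beta_b(h)-\beta_b(g)\|_1\le1\quad\text{for all }b.
\]
Each $\mu_h(a)$ ranges over an interval whose endpoints have ratio at most
$\Lambda$, and $\|\beta_b(h)\|_1\le T$. A grid therefore gives a number of
classes bounded in terms of $\Lambda$ and $|\cE|$. Choose one \emph{delegate}
from each class. If $c$ serves a delegate $g$, then $\|c\|_g\le T+1$, and every
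$h$ in its class satisfies
\[
 d(h,c)\le1+d(g,c)+\frac{\|c\|_g}{T+1}\le3.
\]

It remains to decide whether $m$ centers can serve all delegates and
representatives. Enumerate the partitions of the delegates into groups. For each
group, enumerate the choices of at most two representatives to share its center,
and test feasibility. Serve the remaining representatives by matching. This
examines polynomially many possibilities, and it is exhaustive by
Lemma~\ref{lem:reps}. Failure implies $\chi_m>1$, while success gives cost at
most ten. Apply Lemma~\ref{lem:search}. \qed

\subsection{Unrestricted propensity ratio}

\paragraph{Proof of Theorem~\ref{thm:three-lower}(i).}
Satisfiability remains NP-complete when the literals are listed once each, as
$1,\ldots,N$, and every clause is an interval $[i,j]$ of this list. This follows
from the NP-completeness of linear SAT \cite{arkin}. Append any missing literals
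so that the list is closed under negation.

Fix an integer $Z\ge4$, and put $x_j=Z^j$, $y_i=Z^{N+1-i}$, and $\gamma=Z^{-N}$.
Create an \emph{anchor} $(i,i)$ for every literal $i$. For every complementary
pair $i<j$, create an anchor $(i,j)$ and two \emph{guards}. Also create one
history for every clause. Their data are as follows.
\[
\begin{array}{lcc}
\toprule
\text{History}&\text{Unnormalized behavior }\widetilde\mu_h&\xi_h\\
\midrule
\text{anchor }(i,j)&\bigl(\frac{y_i}{x_j+y_i},\frac{x_j}{x_j+y_i},\gamma\bigr)
 &(x_j,-y_i,0)\\[2pt]
\text{negative guard of }i<j&(Z/x_j,\gamma,1)&(x_j,0,-Z)\\
\text{positive guard of }i<j&(\gamma,Z/y_i,1)&(0,-y_i,Z)\\
\text{clause }[i,j]&(1/x_j,1/y_i,1)&(0,0,0)\\
\bottomrule
\end{array}
\]
In each row $\widetilde\mu_h^\top\xi_h=0$, and $\widetilde\mu_h$ has total mass
in $[1,3]$. After normalization, \eqref{eq:policy} gives a valid instance. Up to
the common scale $\varepsilon$, its distortions lie between $\widetilde d/3$ and
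$\widetilde d$, where
$\widetilde d(h,c)=\sum_a\widetilde\mu_h(a)|\xi_h(a)-c_a|$. Let $m$ be the
number of anchors.

Suppose the formula is satisfiable. Give anchor $(i,j)$ a center
$(x_j,-y_i,z)$, with the \emph{height} $z$ chosen as follows. For each
complementary pair $i<j$, the anchors $(i,i),(i,j),(j,j)$ receive heights
$0,Z,-Z$ if $i$ is true, and heights $Z,-Z,0$ if $j$ is true. Every anchor and
guard agrees with some center except possibly in the coordinate weighted by
$\gamma$, so it has $\widetilde d\le1$. A clause $[i,j]$ with a true literal $k$
has $\widetilde d=x_k/x_j+y_k/y_i\le2$ from the center of $(k,k)$.

Conversely, suppose the histories can be assigned to $m$ centers with
$\widetilde d<Z/4$. For anchor $(i,j)$, we have $x_jy_i/(x_j+y_i)\ge Z/2$, so
its center satisfies
\[
 c_1/x_j\in(1/2,3/2),\qquad-c_2/y_i\in(1/2,3/2).
\]
Since $Z\ge4$, these conditions determine $(i,j)$. Each center thus receives
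exactly one anchor. Call a literal $k$ \emph{active} if the center of $(k,k)$
has $|c_3|<Z/4$.

The negative guard of a pair $i<j$ requires $c_1/x_j\in(3/4,5/4)$ and
$c_3<-3Z/4$. It therefore uses the center of $(j,j)$ or $(i,j)$. Similarly, the
positive guard uses the center of $(i,i)$ or $(i,j)$ and requires $c_3>3Z/4$.
The guards cannot share a center, so $i$ and $j$ are not both active. Choose a
truth assignment that makes every active literal true.

Suppose clause $[i,j]$ uses the center of anchor $(i',j')$. Then $|c_3|<Z/4$,
$x_{j'}/2<Zx_j/4$, and $y_{i'}/2<Zy_i/4$. Hence $i\le i'\le j'\le j$. If
$i'=j'$, the clause contains an active literal. Otherwise it contains a
complementary pair. It is satisfied in both cases.

Thus $\chi_m\le2\varepsilon$ for satisfiable formulas, and
$\chi_m\ge Z\varepsilon/12$ otherwise. Since $Z$ is arbitrary, the claim
follows. \qed

\subsection{Bounded propensity ratio}

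\paragraph{Proof of Theorem~\ref{thm:three-lower}(ii).}
Fix rationals $\lambda\in(2,\Lambda)$ and $\eta\in(0,1)$. Satisfiability is
NP-complete for formulas whose variable--clause incidence graph is planar with
maximum degree three \cite{dahlhaus}. Such a graph can be drawn in polynomial
time, without crossings, along the lines of a square grid of polynomial size
\cite{valiant}. Scale the grid spacing to $\lceil3/\eta\rceil$.

Divide each drawn edge, of length $\ell$, into $2k+1\in[\ell,\ell+3]$ equal
pieces. Choose $k$ even if the edge represents a positive occurrence and odd if
it represents a negative one. Each piece has length in $[1-\eta,1]$. The edge
from variable $v_0$ to clause $C$ becomes a path
$v_0,C_1,v_1,\ldots,C_k,v_k,C$. Replace the original literal in $C$ by $v_k$.
Set $C_i=\neg v_{i-1}\vee\neg v_i$ if $k-i$ is even, and $C_i=v_{i-1}\vee v_i$
otherwise.

These new clauses ensure that $v_k$ implies the original literal. Alternating
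the truth values along the path satisfies them and makes $v_k$ equal to that
literal. The new formula is therefore equisatisfiable with the original, and
each of its clauses is entirely positive or entirely negative.

Two points of the drawing at $\ell_1$ distance below three lie on equal or
adjacent grid segments. Their $\ell_1$ distance is then the length of a path in
the drawing. Consequently, distinct variables are at distance at least
$2(1-\eta)$, and a variable is at distance at least $3(1-\eta)$ from any clause
not containing it.

Add a third coordinate $z$ to the planar position $\zeta$. Put variables at
height $0$, positive clauses at height $1$, and negative clauses at height $-1$.
Give variables and clauses the respective norms
\[
 N_V(\zeta,z)=\lambda\|\zeta\|_1+|z|,\qquad
 N_C(\zeta,z)=\|\zeta\|_1+\lambda|z|.
\]
Let $m$ be the number of variables. A satisfying assignment gives cost at most
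one: place a center at the planar position of each variable, at height $1$ if it
is true and $-1$ if it is false.

Conversely, suppose the cost is below $t_1=3\lambda(1-\eta)/(1+\lambda)$. Since
$\lambda>2$, we have $t_1\le\lambda(1-\eta)$. No cell can then contain two
variables, or two clauses of opposite sign. Each of the $m$ cells therefore
contains exactly one variable. If a variable at $p$ does not occur in a clause
at $p'$, every center $c$ satisfies
\[
 N_V(p-c)+\lambda N_C(p'-c)\ge3\lambda(1-\eta)=(1+\lambda)t_1,
\]
so they cannot share a cell. Giving each variable the sign of the clauses in its
cell, or any value if there are none, satisfies the formula.

Finally, map $(\zeta,z)$ to $(2\zeta,z)$. Up to a common scale, the two norms
correspond to the probability vectors
\[
 \frac{(\lambda/2,\lambda/2,1)}{1+\lambda}\qquad\text{and}\qquad
 \frac{(1/2,1/2,\lambda)}{1+\lambda}.
\]
Both are orthogonal to $(1,-1,0)$. Apply Lemma~\ref{lem:realize}, first taking
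$\lambda$ close to $\Lambda$ and then taking $\eta$ and $\theta-1$ small. \qed

\section{Positioning and scope}
\label{app:position}

\subsection{Related formulations and techniques}

\paragraph{Release design.}
The model, the identification meaning of $J$, and the $m$-center formulation are
due to Lee, Zou, and Kosorok \cite{lzk}. Their lower bound of two uses uniform
behavior and two policy values. Theorem~\ref{thm:two}(ii) uses the same
classical hardness result, realized with one value. Shahnazari \cite{shah}
studies how many labels policy evaluation needs when labels may be randomized
and the criterion is estimation risk. Here labels are deterministic, and the
question is how well their identification width can be optimized.

\paragraph{Hardness of clustering.}
Replacing the edges of a degree-three graph by odd chains of points comes from
Feder and Greene \cite{fg}. Lee and Schulman \cite{ls} prove inapproximability
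for clustering axis-parallel flats, and Fekete et al.\ \cite{fekete} study
hitting lines and segments of few orientations. Flats correspond to coordinates
of weight zero, and hence to an infinite ratio. The additional ingredients in
Theorem~\ref{thm:four} are the routing \eqref{eq:word} and the parity argument,
which give the exact threshold at every finite ratio, and the realization under
\eqref{eq:balance}. Theorem~\ref{thm:three-upper} shows that four is the
smallest number of actions for which this threshold can hold at every ratio.

\paragraph{Approximation algorithms.}
Selecting representatives at a trial radius follows Hochbaum and Shmoys
\cite{hs}, and ordering them by priority follows Plesn\'ik \cite{plesnik}.
Chakrabarty, Conroy, and Sarkar \cite{ccs} combine this selection with matroid
intersection for two given metrics, and prove inapproximability for three. Their
algorithm is the closest precedent for our matching step. Our instances may have
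$n$ different norms, and Lemma~\ref{lem:triple} derives the reduction to
matching from the balance identity.

\subsection{Scope boundaries}

The results concern relative error on a given finite set of histories, with $m$
part of the input. The hard instances have small absolute ambiguity, so they do
not preclude useful additive guarantees or good performance on typical data.
Theorem~\ref{thm:four} does not address algorithms that may multiply the number
of categories by a constant. The polynomial in
Theorem~\ref{thm:three-upper}(ii) has a very large degree; that result serves to
locate the complexity threshold and is not a practical procedure.

\end{document}
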